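\documentclass[10pt,twoside,final]{siamltex}
\usepackage{amsfonts,amsmath}

\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rbar}{\overline{\mathbb{R}}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\spd}[1]{\mathbb P_{#1}}
\newcommand{\Sym}[1]{\mathfrak S_{#1}}
\newcommand{\Alt}[1]{\mathfrak A_{#1}}
\newcommand{\gm}{\mathbin{\#}}
\newcommand{\E}{\mathcal E}
\newcommand{\bA}{\mathbf A}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\uA}{\underline A}
\newcommand{\uY}{\underline Y}
\newcommand{\uZ}{\underline Z}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\stab}{Stab}

\begin{document}

\title{Matrix geometric means without limit processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\pagestyle{myheadings}
\markboth{}{Matrix means without limit processes}
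\maketitle

\begin{abstract}
In this paper, we show that a geometric mean of any number of matrices can be written in closed form. For every $n$ and $m$, we construct a map that has all ten Ando--Li--Mathias properties on $n$-tuples of $m\times m$ positive definite matrices, and is given by one finite formula in sums, products, adjoints, inverses, exponentials and logarithms of block matrices. The formula depends on $m$ as well as on $n$, and is too long for numerical use. We also show that for $n\geq3$ and $m\geq2$ every subgroup of the symmetric group $\Sym{n}$, in particular the alternating group, is the isotropy group of a quasi-mean.
\end{abstract}

\section{Introduction}

\paragraph{Literature review}
The geometric mean of two positive definite matrices is given by a one-line formula. For $n\geq3$ matrices, Ando, Li and Mathias \cite{alm} listed ten desirable properties, and obtained a map having all of them as the limit of an iteration, each step of which calls the mean of $n-1$ matrices. Other nested iterations followed \cite{bmp,nakamura}. The Riemannian centroid, or Karcher mean, of Moakher \cite{moakher05} and Bhatia and Holbrook \cite{bh} has the ten properties too, by a theorem of Lawson and Lim \cite{ll}. It is defined implicitly, and is computed by limit processes \cite{moakher06,holbrook,lp}; explicit expressions have been found for special triples \cite{cgl}. Recently, Nakagawa \cite{nakagawa} gave a noncommutative integral representation of multivariate operator means.

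The available finite formulas, on the other hand, all give up some property. The inductive mean of Sagae and Tanabe \cite{st} and the means of Hansen \cite{hansen} depend on the order of their arguments. The log-Euclidean mean $\exp(\frac1n\sum\log A_i)$ is neither monotone nor congruence invariant.

Poloni \cite{poloni} asked whether the limit process can be avoided, and studied the symmetries that arise when means are composed. He found that a mean of four matrices can be assembled from a mean of three, so that a single limit is enough. For $n>4$ he found an obstruction: since the alternating group $\Alt{n}$ is simple, composing less symmetric means does not lead to full symmetry, as long as one relies only on formally inherited symmetries. He suggested looking for constructions of a different kind, and asked whether there is a quasi-mean with isotropy group exactly $\Alt{n}$.

\paragraph{Notations}
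We write $\spd{m}$ for the cone of $m\times m$ Hermitian positive definite matrices, $\leq$ for the semidefinite order, and $\norm{\cdot}$ for the spectral norm. The tuple $(A_1,\dots,A_n)$ is abbreviated to $\uA$; it is \emph{scalar} if all its entries are equal. The Thompson distance $d(A,B)$ is the least $c\geq0$ with $e^{-c}A\leq B\leq e^cA$. It is invariant under congruence and inversion.

\paragraph{ALM properties}
A map $G:\spd{m}^n\to\spd{m}$ is a \emph{geometric mean} if the following hold \cite{alm}.
\begin{description}
\item[P1] $G(\uA)=(A_1\cdots A_n)^{1/n}$ for commuting $A_i$. The special case $G(A,\dots,A)=A$ is called P1'.
\item[P2] $G(\alpha_1A_1,\dots,\alpha_nA_n)=(\alpha_1\cdots\alpha_n)^{1/n}G(\uA)$ for $\alpha_i>0$.
\item[P3] $G$ is symmetric in its arguments.
\item[P4] $G$ is monotone in each argument.
\item[P5] $G$ is continuous along decreasing sequences.
\item[P6] $G(S^*A_1S,\dots,S^*A_nS)=S^*G(\uA)S$ for invertible $S$.
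\item[P7] $G$ is jointly concave.
\item[P8] $G(A_1^{-1},\dots,A_n^{-1})=G(\uA)^{-1}$.
\item[P9] $\det G(\uA)=(\det A_1\cdots\det A_n)^{1/n}$.
\item[P10] $G(\uA)$ lies between the harmonic and the arithmetic mean of the $A_i$.
\end{description}
Poloni's \emph{quasi-means} are defined by dropping P3 and relaxing some of the other properties. We only need to know that a map having all the properties except possibly P3 is a quasi-mean.

\paragraph{The inductive mean}
Let $A\gm_tB=A(A^{-1}B)^t$ for $0\leq t\leq1$, and $A\gm B=A\gm_{1/2}B$; see \cite{bhatia} for their standard properties. For a vector $w$ of positive weights with sum $1$, put
\[
J_w(A_1,\dots,A_n)=J_{w'}(A_1,\dots,A_{n-1})\gm_{w_n}A_n,\qquad w'=\frac{(w_1,\dots,w_{n-1})}{1-w_n},
\]
the mean of one matrix being the matrix itself. With equal weights we write $J$. This map has all the properties except P3 \cite{st,alm}. From P2 and P4 we get
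\begin{equation}\label{lip}
d\bigl(J(\uA),J(\underline B)\bigr)\leq\frac1n\sum_{i=1}^nd(A_i,B_i).
\end{equation}

\paragraph{Means in closed form}
We shall prove that no limit process is needed, however large $n$ is. For every $n$ and $m$ there is a geometric mean on $\spd{m}^n$ given by a finite formula, in which the only operations are matrix algebra and the exponential and logarithm of block matrices (Theorem~\ref{t:main}). The formula is the same for all inputs, but it depends on $m$. We know of no earlier finite formula with the ten properties for general $n$. Means of this kind approximate the Riemannian centroid (Corollary~\ref{c:approx}). We also answer the question on isotropy groups: for $n\geq3$ and $m\geq2$, every subgroup of $\Sym{n}$ occurs (Theorem~\ref{t:isotropy}).

The construction has two halves. In Section~\ref{s:global} we build a map that is monotone everywhere, and whose value moves by at most $\varepsilon$ when the arguments are permuted. The point is that $\varepsilon$ is uniform over the whole cone. In Section~\ref{s:local} we build a map that is exactly symmetric, and monotone near the scalar tuples. Both satisfy P9 exactly. Applying the second map to all the permuted values of the first gives symmetry and monotonicity together. The obstruction in \cite{poloni} does not apply, because our building blocks are not required to be quasi-means.

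\section{Elementary maps and notation}\label{s:elem}

\paragraph{Elementary maps}
We first fix the meaning of ``closed form''.

\begin{definition}
An \emph{elementary formula} is a finite list of block matrices, whose blocks have the size of the inputs $A_1,\dots,A_n$. Each item is one of the following: an input; a constant $C\otimes I$, with $C$ a fixed complex matrix of any shape; the sum or product of two earlier items; the conjugate transpose, inverse, exponential or principal logarithm of an earlier item. We require that, for positive definite inputs of any size, no singular matrix is inverted and no logarithm is taken of a matrix with an eigenvalue in $(-\infty,0]$. The last item, as a function of $\uA$, is an \emph{elementary map}.
\end{definition}

Principal powers $X^t=\exp(t\log X)$ are elementary, hence so are $\gm_t$ and $J_w$. Blocks can be assembled and extracted by means of constants. There is no instruction for reading an entry, a trace or a determinant of an input, and there is no branching. It is clear from the definition that an elementary map is real analytic, and that it is computed summand by summand on direct sums. In particular, if it is monotone in size $m$, then it is monotone in smaller sizes, as one sees by padding the inputs with identity matrices.

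\paragraph{Group action and composition}
As in \cite{poloni}, we set $(Q\sigma)(\uA)=Q(A_{\sigma(1)},\dots,A_{\sigma(n)})$ and $\stab(Q)=\{\sigma\in\Sym{n}:Q\sigma=Q\}$. Permutations are multiplied from left to right, so that $(Q\sigma)\tau=Q(\sigma\tau)$. The symbol $Q\circ(R_1,\dots,R_s)$ denotes the map $\uA\mapsto Q(R_1(\uA),\dots,R_s(\uA))$.

We call \emph{pre-mean} an elementary map with positive definite values that satisfies P1', P6 and P9 in every size. Pre-means are closed under composition and under permutation of the arguments.

\paragraph{Spectral factorization}
Let $\Rbar=\R\cup\{\infty\}$, and let $\mathcal W$ be the set of rational $m\times m$ matrix functions that are finite and positive definite on $\Rbar$. Each $W\in\mathcal W$ can be written on $\Rbar$ as $W(t)=F(t)^*F(t)$, where $F$ is rational and neither $F$ nor $F^{-1}$ has a pole in the closed upper half-plane, infinity included \cite{youla}. Put
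\[
\E(W)=F(\ii)^*F(\ii),\qquad d\mu(t)=\frac{dt}{\pi(1+t^2)}.
\]
This is the prediction error matrix of Wiener and Masani \cite{wm} and Helson and Lowdenslager \cite{hl}, moved from the disc to the half-plane. Its properties are classical; we recall the short proof.

\begin{lemma}\label{l:E}
$\E(W)$ does not depend on the choice of $F$. The map $\E$ is monotone, fixes the constant functions, and commutes with constant congruences. Moreover,
\[
\log\det\E(W)=\int\log\det W\,d\mu,\qquad d\bigl(\E(W_1),\E(W_2)\bigr)\leq\int d(W_1,W_2)\,d\mu .
\]
\end{lemma}
\begin{proof}
Suppose that $W_1\leq e^\phi W_2$ on $\Rbar$, with $\phi$ continuous. The function $\log\|F_1F_2^{-1}\|^2$ is subharmonic in the upper half-plane, and is at most $\phi$ on the boundary. Since $\mu$ is the harmonic measure at $\ii$, we get
\[
F_1(\ii)^*F_1(\ii)\leq e^{\int\phi\,d\mu}\,F_2(\ii)^*F_2(\ii).
\]
The choice $\phi=0$ gives independence of $F$ and monotonicity, and $\phi=d(W_1,W_2)$ gives the distance estimate. The determinant formula holds because $\log|\det F|$ is harmonic. The rest is immediate.
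\end{proof}

\paragraph{A formula for $\E$}
Despite these integrals, $\E$ is given by a finite formula. A \emph{realization} of a rational function is a representation
\begin{equation}\label{real}
W(z)=D+C(zI-T)^{-1}B,\qquad\text{$T$ without real eigenvalues}.
\end{equation}
Every rational matrix function without poles on $\Rbar$ has one. The product of two such functions has the realization with coefficients
\[
D=D_1D_2,\quad C=\begin{bmatrix}C_1&D_1C_2\end{bmatrix},\quad T=\begin{bmatrix}T_1&B_1C_2\\0&T_2\end{bmatrix},\quad B=\begin{bmatrix}B_1D_2\\B_2\end{bmatrix}.
\]
If $W$ is invertible on $\Rbar$, then $W(z)^{-1}=D^{-1}-D^{-1}C(zI-T^\times)^{-1}BD^{-1}$, with $T^\times=T-BD^{-1}C$. This is again a realization, since $\det(zI-T^\times)=\det(zI-T)\det W(z)/\det D$.

We use the state space factorization theorem of Bart, Gohberg and Kaashoek \cite[Section~3.1]{bgkr}, in the following form. Let $W$ be as in \eqref{real}, with $D$ invertible. Suppose that $W$ has a \emph{canonical factorization} $W=W_-W_+$, that is, $W_-^{\pm1}$ has no poles in the closed lower half-plane and $W_+^{\pm1}$ has none in the closed upper one, infinity included. Let $P$ and $P^\times$ be the spectral projectors of $T$ and $T^\times$ for the upper half-plane. Then $\ran P$ and $\ker P^\times$ are complementary. If $\Pi$ is the projector onto $\ker P^\times$ along $\ran P$, then one canonical factorization is
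\begin{equation}\label{bgk}
W_-(z)=D+C(zI-T)^{-1}(I-\Pi)B,\qquad W_+(z)=I+D^{-1}C\Pi(zI-T)^{-1}B .
\end{equation}

\begin{lemma}\label{l:formula}
Let $W\in\mathcal W$ depend on $\uA$ through a realization whose coefficients are elementary maps. Then $\E(W)$ is an elementary map.
\end{lemma}
\begin{proof}
The identity $W(z)=F(\bar z)^*F(z)$ is a canonical factorization. By Liouville's theorem, any other one has the form $W_-(z)=F(\bar z)^*S$, $W_+(z)=S^{-1}F(z)$ with $S$ constant. Hence $\E(W)=W_-(-\ii)W_+(\ii)$, with the factors \eqref{bgk}.

The matrix $T_+=\ii(-T^2)^{1/2}$ is well defined, because $T$ has no real eigenvalues. It equals $T$ on $\ran P$ and $-T$ on $\ker P$. Thus $P=\frac12(I+T^{-1}T_+)$, and $P^\times$ is obtained in the same way. With $Q=I-P^\times$, the complementarity of $\ran P$ and $\ran Q$ gives $\Pi=QQ^*(PP^*+QQ^*)^{-1}$. Finally, $I-\Pi=P(I-\Pi)$ and $\Pi=\Pi(I-P)$, so that
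\[
\E(W)=\bigl(D-C(\ii I+T_+)^{-1}(I-\Pi)B\bigr)\bigl(I+D^{-1}C\Pi(\ii I+T_+)^{-1}B\bigr).
\]
The matrix $\ii I+T_+$ is invertible, since the spectrum of $T_+$ lies in the upper half-plane.
\end{proof}

\section{Means that are almost symmetric}\label{s:global}

Throughout this section $n\geq2$ and $m$ are fixed, and $b=m!$, $K=nb$.

\paragraph{Pivots}
Let $r\geq1$ be an integer, to be chosen later, and let $q=Kr$. To a tuple $\uA$ we associate the matrix
\[
\bA=\operatorname{diag}(I_{br}\otimes A_1,\dots,I_{br}\otimes A_n),
\]
which has $q$ diagonal blocks. For a $q\times q$ unitary matrix $u$, let $u_k$ consist of its first $k$ columns, and put $L_k=(u_k\otimes I)^*\bA(u_k\otimes I)$. The \emph{$k$th pivot} $S_k(u,\uA)$ is the inverse of the last diagonal block of $L_k^{-1}$; equivalently, it is the Schur complement of $L_{k-1}$ in $L_k$.

Each pivot satisfies P1', P4 and P6 as a function of $\uA$, in every size. Also, $\det S_k=\det L_k/\det L_{k-1}$, where $\det L_0=1$, and therefore
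\begin{equation}\label{detpiv}
\prod_{k=1}^q\det S_k(u,\uA)=\prod_{i=1}^n(\det A_i)^{q/n}.
\end{equation}
The pivots are not symmetric in $\uA$. We shall see that, for most $u$, they are nevertheless close to matrices that are defined symmetrically.

\paragraph{Reference matrices}
For $j=1,\dots,K$, let $\theta_j=(j-\frac12)/K$. For each $\uA\in\spd{m}^n$ there is $X_j\in\spd{m}$ such that
\begin{equation}\label{quant}
\frac1n\sum_{i=1}^n(X_j+A_i)^{-1}=(1-\theta_j)X_j^{-1}.
\end{equation}
Indeed, this is the equation for the critical points of
\[
f(X)=\frac1n\sum_i\log\det(X+A_i)-(1-\theta_j)\log\det X,
\]
which is a log-determinant objective of the kind studied in \cite{cm}. If $A_i\geq\alpha I$ for all $i$, with $\alpha>0$, then $f(X)$ is at least the sum of $\log(\lambda+\alpha)-(1-\theta_j)\log\lambda$ over the eigenvalues $\lambda$ of $X$. Hence $f$ attains its minimum. The matrices $X_j$ appear only in the proofs, and not in the final formula.

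\begin{example}
For $m=1$ we have $K=n$, and \eqref{quant} reads $\sum_iA_i/(X_j+A_i)=j-\frac12$. Thus $X_j$ is within a factor $2n$ of the $j$th largest of the numbers $A_i$. In general, the $X_j$ play the role of order statistics.
\end{example}

After a congruence we may assume $X_j=I$. Then \eqref{quant} says that the matrices $Z_i=A_i(I+A_i)^{-1}$ form an element of the compact set
\[
\mathcal Z_j=\Bigl\{\uZ:\ 0\leq Z_i\leq I_m,\ \ \frac1n\sum_iZ_i=\theta_jI_m\Bigr\}.
\]
For $\uZ\in\mathcal Z_j$, let $\bZ$ be formed in the same way as $\bA$, and define
\[
\Delta_k(u,\uZ)=\det\bigl(P_k\bZ+(I-P_k)(I-\bZ)\bigr),\qquad P_k=u_ku_k^*\otimes I_m,\quad P_0=0 .
\]

\begin{lemma}\label{l:pivot}
If $\uA\in\spd{m}^n$ and $Z_i=A_i(I+A_i)^{-1}$, then $0<\Delta_k\leq1$ and
\[
d\bigl(S_k(u,\uA),I\bigr)\leq-m\log\Delta_k(u,\uZ)-\log\Delta_{k-1}(u,\uZ).
\]
\end{lemma}
\begin{proof}
The matrix that defines $\Delta_k$ is $(P_k\bA+I-P_k)(I+\bA)^{-1}$, and its first factor is block triangular in the basis $u$. Hence $\Delta_k=\det L_k/\det(I+\bA)$. By interlacing, $\det(I+L_k)\leq\det(I+\bA)$. This gives $\Delta_k\leq1$ and
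\[
\norm{S_k^{-1}}\leq\norm{L_k^{-1}}\leq\det(I+L_k^{-1})=\frac{\det(I+L_k)}{\det L_k}\leq\frac1{\Delta_k}.
\]
So all the eigenvalues of $S_k$ are at least $\Delta_k$. Their product is $\Delta_k/\Delta_{k-1}$, hence the largest is at most $\Delta_k^{2-m}/\Delta_{k-1}\leq\Delta_k^{-m}/\Delta_{k-1}$.
\end{proof}

\paragraph{Generic bases}
We need to know that the $\Delta_k$ do not vanish identically in $u$, even when some $Z_i$ has $0$ or $1$ as an eigenvalue. For a linear space $\mathcal B$ of matrices and a subspace $U$, let $\mathcal BU$ be the span of the vectors $Bx$ with $B\in\mathcal B$, $x\in U$. We use the following result, which goes back to Cohn \cite[Theorem~1.4, items 3 and 5]{ggow}.

\begin{quote}
If $\mathcal B$ is a space of complex square matrices and $\dim\mathcal BU\geq\dim U$ for all $U$, then $\C^{r\times r}\otimes\mathcal B$ contains an invertible matrix for some $r$.
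\end{quote}

For rectangular matrices, the same hypothesis yields an injective element. Indeed, it forces at least as many rows as columns, and it is preserved if we make the matrices square by appending arbitrary columns.

The next lemma is a stability argument of the kind used for quiver representations \cite{king}. The values $\theta_j$ were chosen so that the relevant inequalities can be rounded up.

\begin{lemma}\label{l:generic}
There is $r$ with the following property. For every $j$ and every $\uZ\in\mathcal Z_j$, there is a unitary $u$ such that $\Delta_k(u,\uZ)\neq0$ for all $k$ with $(j-1)r\leq k\leq jr$.
\end{lemma}
\begin{proof}
We first show that, for a suitable $r$,
\begin{equation}\label{claim}
\begin{gathered}
\text{for all $j$ and $\uZ\in\mathcal Z_j$, there is a subspace $V\subset\C^q$ of dimension $jr$}\\
\text{such that $\bZ$ is injective on $V\otimes\C^m$.}
\end{gathered}
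\end{equation}
Let $\uZ\in\mathcal Z_j$, and let $N\subset\C^m$ be a subspace of dimension $s\geq1$, with orthogonal projector $P_N$. Since $0\leq Z_i\leq I$, we have $\dim Z_iN\geq\tr(P_NZ_iP_N)$. Hence $\frac1{ns}\sum_i\dim Z_iN\geq\theta_j$. The left-hand side is a multiple of $1/K$, because $ns$ divides $K$, so it is at least $j/K$. In other words,
\begin{equation}\label{round}
b\sum_i\dim Z_iN\geq j\dim N .
\end{equation}
Let $\mathcal B$ be the space of the matrices obtained by stacking $B_1\otimes Z_1,\dots,B_n\otimes Z_n$, with arbitrary $B_i\in\C^{b\times j}$. Given $U\subset\C^j\otimes\C^m$, let $N$ be the smallest subspace with $U\subset\C^j\otimes N$. Then $\mathcal BU=\bigoplus_i\C^b\otimes Z_iN$, and $\dim\mathcal BU\geq\dim U$ by \eqref{round}.

By the result quoted above, there are $r$ and $B_i\in\C^{br\times jr}$ for which the stack of the $B_i\otimes Z_i$ is injective. This stack is $\bZ(B\otimes I_m)$, where $B$ is the stack of the $B_i$, so we can take $V=\ran B$. The same $B$ works in a neighborhood of $\uZ$. Replacing each $B_i$ with a direct sum of copies of itself, we see that all multiples of $r$ work in that neighborhood. By compactness, one $r$ gives \eqref{claim}.

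Now fix $j$ and $\uZ\in\mathcal Z_j$, and note that $(I-Z_i)_i\in\mathcal Z_{K+1-j}$. Consider two conditions on $u$:
\begin{itemize}
\item $\bZ$ is injective on $\ran P_{jr}$;
\item $I-\bZ$ is injective on $\ker P_{(j-1)r}$.
\end{itemize}
By \eqref{claim}, each holds for some $u$. Each says that a Gram determinant, which is a real analytic function on the connected unitary group, does not vanish. So some $u$ satisfies both. For this $u$ and $(j-1)r\leq k\leq jr$, the matrix $\bZ$ is injective on $\ran P_k$, and $I-\bZ$ is injective on $\ker P_k$.

Suppose that $\Delta_k(u,\uZ)=0$. Taking adjoints, we find $x\in\ran P_k$ and $y\in\ker P_k$, not both zero, with $\bZ x+(I-\bZ)y=0$. With $z=y-x$, this means $y=\bZ z$ and $x=-(I-\bZ)z$. Since $x\perp y$ and $\bZ(I-\bZ)\geq0$, we get $\bZ(I-\bZ)z=0$. Thus $\bZ x=0$ and $(I-\bZ)y=0$, so $x=y=0$, a contradiction.
\end{proof}

\paragraph{A curve of bases}
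From now on, $r$ is as in Lemma~\ref{l:generic}. The good basis $u$ depends on $\uZ$. We remove this dependence by averaging over a curve of bases: the function $\Delta_k$ may vanish at some points of the curve, but its logarithm stays integrable.

\begin{lemma}\label{l:curve}
There are a rational matrix function $u(t)$, unitary on $\Rbar$, and a constant $c$ such that
\[
\int\log|\Delta_k(u(t),\uZ)|\,d\mu(t)\geq-c
\]
for all $j$, all $\uZ\in\mathcal Z_j$ and all $k$ with $(j-1)r\leq k\leq jr$.
\end{lemma}
\begin{proof}
By Lemma~\ref{l:generic} and compactness, there are unitary matrices $u^{(1)},\dots,u^{(s)}$ and $\gamma>0$ such that, for each $j$ and $\uZ\in\mathcal Z_j$, some $l$ satisfies $|\Delta_k(u^{(l)},\uZ)|\geq\gamma$ for all the relevant $k$. Multiplying $u^{(l)}$ by a scalar of modulus one does not change $\Delta_k$. So we may assume that $u^{(l)}=(I+\ii H_l)(I-\ii H_l)^{-1}$ with $H_l$ Hermitian. Take a polynomial $H(t)$ with Hermitian coefficients such that $H(l)=H_l$, and put
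\[
u(t)=(I+\ii H(t))(I-\ii H(t))^{-1}.
\]
This function is rational and unitary on $\R$, hence also finite and unitary at infinity.

For real $t$ we have $\Delta_k(u(t),\uZ)=p(t)/\omega(t)$. Here $\omega$ is a fixed polynomial without real zeros, and $p$ is a polynomial whose degree is bounded independently of $\uZ$. For $z\in\C$ and $l\in\R$,
\[
\int\log|t-z|\,d\mu(t)=\log\max|z\pm\ii|\geq\tfrac12\log(1+|z|^2)\geq\log|l-z|-\tfrac12\log(1+l^2).
\]
Summing over the roots of $p$, we get
\[
\int\log|p|\,d\mu\geq\log|p(l)|-\tfrac12\deg(p)\log(1+l^2).
\]
It remains to choose $l\in\{1,\dots,s\}$ with $|p(l)|\geq\gamma|\omega(l)|$.
\end{proof}

\begin{theorem}\label{t:global}
For every $n\geq2$, $m\geq1$ and $\varepsilon>0$, there is a monotone pre-mean $R$ of $n$ matrices such that
\[
d\bigl(R\sigma(\uA),R\tau(\uA)\bigr)\leq\varepsilon\qquad\text{for all }\uA\in\spd{m}^n\text{ and }\sigma,\tau\in\Sym{n}.
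\]
\end{theorem}
\begin{proof}
With $u(t)$ as in Lemma~\ref{l:curve}, define
\[
E_k(\uA)=\E\bigl(t\mapsto S_k(u(t),\uA)\bigr),\qquad R_0=J\circ(E_1,\dots,E_q).
\]
The function $S_k(u(t),\uA)$ is obtained from $\bA$ and from fixed rational functions without poles on $\Rbar$, by means of products and of inverses of functions that are positive definite on $\Rbar$. It therefore has a realization with elementary coefficients, and $E_k$ is elementary by Lemma~\ref{l:formula}. By Lemma~\ref{l:E}, $E_k$ satisfies P1', P4 and P6. By the same lemma and \eqref{detpiv}, $R_0$ satisfies P9. So $R_0$ is a monotone pre-mean.

Let $\uA\in\spd{m}^n$ and $(j-1)r<k\leq jr$. Normalize $X_j=I$ by a congruence. Lemmas~\ref{l:E}, \ref{l:pivot} and~\ref{l:curve} give
\[
d\bigl(E_k(\uA),X_j\bigr)\leq\int d\bigl(S_k(u(t),\uA),X_j\bigr)\,d\mu(t)\leq(m+1)c .
\]
Equation \eqref{quant} is symmetric in the $A_i$, so the same $X_j$ serves for every permutation of $\uA$. By \eqref{lip}, the $n!$ matrices $R_0\sigma(\uA)$ form a set of diameter at most $2(m+1)c$.

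It remains to shrink this bound. Enumerate $\Sym{n}$ as $\sigma_1,\dots,\sigma_N$, and define the monotone pre-means $R_{l+1}=J\circ(R_l\sigma_1,\dots,R_l\sigma_N)$. Suppose that the matrices $Y_i=R_l\sigma_i(\uA)$ have diameter $\rho$. Each $R_{l+1}\tau(\uA)$ is the inductive mean of some ordering of the $Y_i$. If $Y$ is one of these means, comparing it with $J(Y_i,\dots,Y_i)$ in \eqref{lip} gives $d(Y,Y_i)\leq(1-1/N)\rho$ for all $i$. If $Y'$ is another one, comparing it with $J(Y,\dots,Y)$ then gives $d(Y,Y')\leq(1-1/N)\rho$. Hence we may take $R=R_l$, with $l$ depending only on $n$, $m$ and $\varepsilon$.
\end{proof}

\section{Means that are monotone near scalar tuples}\label{s:local}

\paragraph{A truncated iteration}
The fixed-point iteration for the Riemannian centroid \cite{moakher06}, started at the arithmetic mean, is
\[
\Psi_0=\frac1n\sum_jY_j,\qquad\Psi_{k+1}=\Theta(\Psi_k,\uY),\qquad\Theta(B,\uY)=B\exp\Bigl(\frac1n\sum_j\log(B^{-1}Y_j)\Bigr).
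\]
Since $\Theta(B,\uY)=B^{1/2}\exp\bigl(\frac1n\sum_j\log(B^{-1/2}Y_jB^{-1/2})\bigr)B^{1/2}$, every $\Psi_k$ with $k\geq1$ is a symmetric pre-mean. We are not concerned with the convergence of the iteration on matrices. We show instead that in a fixed size one of the iterates is already locally monotone.

\begin{theorem}\label{t:local}
For every $n\geq2$ and $m\geq1$ there are $k\geq1$ and $\varepsilon>0$ with the following property. If $\uY\in\spd{m}^n$ and $d(Y_i,Y_j)\leq\varepsilon$ for all $i,j$, then the derivative of $\Psi_k$ at $\uY$ in any direction $(H_1,\dots,H_n)$ with all $H_j\geq0$ is positive semidefinite.
\end{theorem}

The proof occupies the rest of the section. Its model is the one-variable fact that a polynomial with a positive definite Hankel matrix of Taylor coefficients is monotone of a given order on a small interval \cite{hjt}. Hankel-type matrices indexed by words were used for noncommutative monotone functions in \cite{ptd}.

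\paragraph{Power series}
Call a power series in noncommuting variables \emph{convergent} if the coefficient of each word $w$ is bounded by $\gamma^{|w|+1}$ for some $\gamma$, where $|w|$ is the length of $w$. By the method of majorants, this class is closed under sums, products and substitution of series without constant term. Thus $\Psi_k(1+y_1,\dots,1+y_n)$ is a convergent series in the $y_j$, and it represents $\Psi_k$ near $(I,\dots,I)$.

Take free variables $x_1,\dots,x_{n-1}$ and $h_1,\dots,h_n$, put $x_n=-x_1-\dots-x_{n-1}$, and substitute
\begin{equation}\label{subst}
1+y_j=e^{x_j/2}(1+h_j)e^{x_j/2}.
\end{equation}
The part of $\Psi_k$ that is linear in $h$ has the form
\begin{equation}\label{linear}
\sum_{j=1}^n\sum_{v,w}c^{(j)}_{v,w}\,v\,h_j\,w^*,
\end{equation}
where $v,w$ run over the words in $x_1,\dots,x_{n-1}$, and $w^*$ is $w$ read backwards.

\begin{lemma}\label{l:hankel}
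If $\ell\geq1$ and $k\geq2\ell+1$, then each matrix $C^{(j)}=(c^{(j)}_{v,w})_{|v|,|w|\leq\ell}$ is Hermitian positive definite.
\end{lemma}
\begin{proof}
\emph{Step 1: passing to the fixed point.} The series $\Theta(1+\beta,1+y_1,\dots,1+y_n)$ equals $1+\frac1n\sum y_j$ plus words of length at least two in $\beta$ and the $y_j$. So, if two series with constant term $1$ agree up to degree $p$, their images under $\Theta(\cdot,\uY)$ agree up to degree $p+1$. It follows that $\Theta(\cdot,\uY)$ has a unique formal fixed point $\Lambda$ with constant term $1$, and that $\Psi_k$ agrees with $\Lambda$ up to degree $k$. We may therefore compute $C^{(j)}$ from $\Lambda$, which satisfies
\begin{equation}\label{karcher}
\sum_j\log\bigl(\Lambda^{-1}(1+y_j)\bigr)=0 .
\end{equation}

\emph{Step 2: the linear part.} Make the substitution \eqref{subst}. For $h=0$ the series $1$ is a fixed point, because $\sum x_j=0$; by the same uniqueness argument, $\Lambda=1$ there. Let $\lambda$ be the part of $\Lambda$ that is linear in $h$, and let $\delta_j$ be the operator $\eta\mapsto x_j\eta-\eta x_j$. To first order in $h$,
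\[
\Lambda^{-1}(1+y_j)=e^{x_j}+e^{x_j/2}\bigl(h_j-e^{-\delta_j/2}\lambda\bigr)e^{x_j/2}.
\]
The derivative of the exponential at $x_j$ is $\eta\mapsto\int_0^1e^{sx_j}\eta e^{(1-s)x_j}ds$. Hence the derivative of the logarithm at $e^{x_j}$ sends $e^{x_j/2}\eta e^{x_j/2}$ to $g(\delta_j)\eta$, where $g(z)=(z/2)/\sinh(z/2)$. Now $g(z)e^{-z/2}=\frac z2\coth\frac z2-\frac z2$ and $\sum\delta_j=0$. Thus \eqref{karcher} gives
\begin{equation}\label{lambda}
\lambda=\frac1n\sum_j\mathcal L^{-1}g(\delta_j)h_j,\qquad\mathcal L=\frac1n\sum_j\frac{\delta_j}2\coth\frac{\delta_j}2 .
\end{equation}

\emph{Step 3: positive operators.} Let $\mathcal N$ be the free algebra on $x_1,\dots,x_{n-1}$ modulo the words longer than $\ell$. Discard from each operator $\eta\mapsto\sum c_{v,w}v\eta w^*$ the terms with $|v|>\ell$ or $|w|>\ell$. The operators then form the finite-dimensional algebra $\mathcal N\otimes\overline{\mathcal N}$, where $a\otimes\bar a'$ stands for $\eta\mapsto a\eta a'^*$. Each element is its constant term plus a nilpotent.

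Call an element \emph{positive} if its coefficient matrix $(c_{v,w})$ is positive semidefinite, that is, if it has the form $\sum_la_l\otimes\bar a_l$. The range of this matrix is the span of the $a_l$ in $\mathcal N$; we call it the \emph{support} of the element. Sums, products and limits of positive elements are positive. The support of a sum is the sum of the supports, and the support of a product is spanned by the products of elements of the supports. If the constant term of a positive element is not zero, its support contains an element with constant term $1$. We must show that $\mathcal L^{-1}g(\delta_j)$ is positive, with support $\mathcal N$.

For $p\geq1$, let
\[
\phi_p(z)=\Bigl(1+\frac{z^2}{4\pi^2p^2}\Bigr)^{-1}=\pi p\int_\R e^{\ii sz}e^{-2\pi p|s|}\,ds .
\]
Since $e^{\ii s\delta_j}=e^{\ii sx_j}\otimes\overline{e^{\ii sx_j}}$, the element $\phi_p(\delta_j)$ is positive. Its support contains all the $e^{\ii sx_j}$, and hence their derivative $\ii x_j$ at $s=0$. Euler's expansions read
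\[
g=\prod_{p\geq1}\phi_p,\qquad\frac z2\coth\frac z2=1+2\sum_{p\geq1}\bigl(1-\phi_p(z)\bigr).
\]
The first shows that $g(\delta_j)$ is positive. The second gives $\mathcal L=1+\sum_{p\geq1}(2-\Phi_p)$, where $\Phi_p=\frac2n\sum_j\phi_p(\delta_j)$ is positive with constant term $2$. Put
\[
\mathcal L_0=\mathcal L+\Phi_1=3+\sum_{p\geq2}(2-\Phi_p).
\]
Each partial sum of $\mathcal L$ or $\mathcal L_0$ has the form $\gamma-\Phi$, with $\Phi$ positive and with constant term less than $\gamma$. Its inverse is positive, by the Neumann series. Passing to the limit, we see that $\mathcal L^{-1}$ and $\mathcal L_0^{-1}$ are positive.

\emph{Step 4: full support.} Let $\mathcal K$ be the support of $\mathcal L^{-1}$, and let $a$ be an element with constant term $1$ in the support of $\mathcal L_0^{-1}$. The identity
\[
\mathcal L^{-1}=\mathcal L_0^{-1}+\mathcal L_0^{-1}\Phi_1\mathcal L^{-1}
\]
shows that $a\in\mathcal K$, and that $ax_j\mathcal K\subset\mathcal K$ for all $j$. So, for each word $w$, the space $\mathcal K$ contains an element equal to $w$ plus longer words. Hence $\mathcal K=\mathcal N$. The support of $g(\delta_j)$ contains an element with constant term $1$, which is invertible in $\mathcal N$. Thus the support of $\mathcal L^{-1}g(\delta_j)$ is $\mathcal N$ too.
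\end{proof}

\paragraph{Long words}
In a fixed size, only finitely many words matter. For a tuple $X=(X_1,\dots,X_{n-1})$ of $m\times m$ matrices, let $\norm X=\max\norm{X_j}$.

\begin{lemma}\label{l:words}
There are $\ell\geq1$ and $\gamma$, depending on $n$ and $m$, such that for $|w|>\ell$ and $\norm X\leq1$ one can write
\[
w(X)=\sum_{|v|\leq\ell}f_{w,v}(X)\,v(X),\qquad f_{w,v}(X)\in\C,\quad|f_{w,v}(X)|\leq\gamma^{|w|}\norm X^{|w|-\ell}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal O$ be the polynomial ring in the entries of the $X_j$. By the Hilbert basis theorem, the submodule of $\mathcal O^{m\times m}$ generated by all the words is generated by those of length at most some $\ell\geq1$. This gives an expansion for each of the finitely many words of length $\ell+1$. Taking homogeneous parts, we may assume that $f_{w,v}$ is homogeneous of degree $|w|-|v|$.

For longer words we proceed by induction: multiply an expansion by one letter, and expand again the words of length $\ell+1$ that appear. The coefficients remain homogeneous of degree $|w|-|v|\geq|w|-\ell$, and their maximum on the unit ball grows at most by a fixed factor at each step.
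\end{proof}

\paragraph{Proof of Theorem~\ref{t:local}}
Take $\ell$ from Lemma~\ref{l:words}, and $k=2\ell+1$. Consider the map $(B,X)\mapsto(e^Be^{X_j}e^B)_{j=1}^n$, where $B$ and the $X_j$ are Hermitian and $\sum_{j=1}^nX_j=0$. Its derivative at the origin, $(B,X)\mapsto(2B+X_j)_j$, is invertible. Hence every tuple of small diameter is congruent to a tuple $(e^{X_j})_j$ with $\sum X_j=0$ and $\norm X$ small. By P6, it is enough to treat these tuples.

Write the direction as $(e^{X_j/2}H_je^{X_j/2})_j$, with $H_j\geq0$. The derivative is then the series \eqref{linear} evaluated at $x_j=X_j$, $h_j=H_j$. Expand the long words by Lemma~\ref{l:words}. The coefficients of \eqref{linear}, and the number of words of each length, grow at most exponentially. So for small $\norm X$ the derivative equals
\[
\sum_{j=1}^n\sum_{|v|,|w|\leq\ell}\tilde c^{(j)}_{v,w}(X)\,v(X)H_jw(X)^*,\qquad\tilde c^{(j)}_{v,w}(X)=c^{(j)}_{v,w}+O(\norm X).
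\]
The derivative is Hermitian, so we may replace each matrix $(\tilde c^{(j)}_{v,w}(X))$ with its Hermitian part. By Lemma~\ref{l:hankel}, this part is positive definite for small $\norm X$. Factoring it, we write the derivative as a sum of terms $MH_jM^*$, all of which are positive semidefinite.\endproof

\section{Means obtained in closed form}\label{s:main}

\paragraph{Assembling the mean}
We can now prove our main result.

\begin{theorem}\label{t:main}
For every $n\geq2$ and $m\geq1$, there is an elementary map $G$ of $n$ variables that satisfies P1--P10 on matrices of size at most $m$. Properties P1--P3, P5, P6, P8 and P9 hold in every size.
\end{theorem}
\begin{proof}
Let $N=n!$. Take $k$ and $\varepsilon$ from Theorem~\ref{t:local}, for $N!$ matrices of size $2m$. Then take $R$ from Theorem~\ref{t:global}, for $N$ matrices of size $2m$ and this $\varepsilon$. Define
\begin{equation}\label{defG}
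\begin{gathered}
M=\Psi_k\circ(R\sigma)_{\sigma\in\Sym{N}},\qquad Q=M\circ(J\tau)_{\tau\in\Sym{n}},\\
G(\uA)=Q(\uA)\gm Q(A_1^{-1},\dots,A_n^{-1})^{-1}.
\end{gathered}
\end{equation}

The map $M$ is a pre-mean. It is symmetric, because a permutation of its arguments only permutes the arguments of $\Psi_k$. We claim that it is monotone in size $2m$. Along a segment whose direction is positive semidefinite, each $R\sigma$ has a positive semidefinite derivative. At every point of the segment, the values of the $R\sigma$ are within $\varepsilon$ of one another. By Theorem~\ref{t:local} and the chain rule, the derivative of $M$ is positive semidefinite, which proves the claim.

It follows that $Q$ is a symmetric pre-mean, monotone in size $2m$. If the $A_i$ commute, all the $J\tau(\uA)$ equal $(A_1\cdots A_n)^{1/n}$, so $Q$ satisfies P1. If the $A_i$ are multiplied by $\alpha_i$, all the $J\tau(\uA)$ are multiplied by $(\alpha_1\cdots\alpha_n)^{1/n}$, so P2 for $Q$ follows from P6 for $M$.

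All these properties pass to $Q(A_1^{-1},\dots,A_n^{-1})^{-1}$, and hence to $G$. In addition, $G$ satisfies P8, since $\gm$ is symmetric and self-dual, and P5, since it is continuous. It remains to prove P7 and P10.

For P7 we use the device of Hansen and Pedersen \cite{hp}. Let $\uA$ and $\underline B$ be tuples of the same size, at most $m$. For $0\leq\lambda\leq1$, put $C_i=\lambda A_i+(1-\lambda)B_i$ and
\[
U=\begin{bmatrix}\sqrt\lambda&-\sqrt{1-\lambda}\\\sqrt{1-\lambda}&\sqrt\lambda\end{bmatrix}\otimes I .
\]
The upper left block of $U^*(A_i\oplus B_i)U$ is $C_i$. So, given $\eta>0$, we have $U^*(A_i\oplus B_i)U\leq(C_i+\eta I)\oplus\gamma I$ for large $\gamma$. Apply $G$, which is monotone up to size $2m$ and respects congruences and direct sums. Comparing the upper left blocks, we get
\[
\lambda G(\uA)+(1-\lambda)G(\underline B)\leq G(C_1+\eta I,\dots,C_n+\eta I).
\]
Letting $\eta\to0$ gives P7.

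Finally, P3, P7 and P1' give $G(\uA)=\frac1{n!}\sum_\tau G\tau(\uA)\leq\frac1n\sum_iA_i$. The other half of P10 follows from P8.
\end{proof}

\begin{corollary}\label{c:approx}
On $\spd{m}^n$, the Riemannian centroid $G^R$ is a locally uniform limit of elementary geometric means.
\end{corollary}
\begin{proof}
In \eqref{defG}, replace $J$ with $J^{(s)}(\uA)=J(\uA,\dots,\uA)$, where the tuple is repeated $s$ times. The proof above still applies, and gives an elementary geometric mean $G^{(s)}$. Holbrook \cite{holbrook} proved that $J^{(s)}(\uA)\to G^R(\uA)$. Since $G^R$ is symmetric and self-dual, and $M$ is continuous and satisfies P1', it follows that $G^{(s)}(\uA)\to G^R(\uA)$. Every geometric mean satisfies \eqref{lip}, so the convergence is locally uniform.
\end{proof}

\paragraph{Isotropy groups}
We turn to the last question in \cite{poloni}.

\begin{theorem}\label{t:isotropy}
Let $n\geq3$, $m\geq2$, and let $H$ be a subgroup of $\Sym{n}$. There is an elementary map $Q$ that has all the ALM properties on $\spd{m}^n$, except possibly P3, and whose isotropy group on $\spd{m}^n$ is exactly $H$. In particular, there is a quasi-mean with isotropy group $\Alt{n}$.
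\end{theorem}
\begin{proof}
For a small $\kappa>0$, let $v=\kappa\bigl(-1,-2,\dots,-(n-1),n(n-1)/2\bigr)$. Its entries are nonzero, sum to zero, and have distinct absolute values. Define
\[
\alpha_i=\frac1n\Bigl(1-\frac{v_i}{v_n}\Bigr),\qquad\beta_i=\frac1n+v_i,\qquad t=\frac1{n\beta_n}\in(0,1).
\]
Then $\alpha$ and $\beta$ are probability vectors, with no zero entry other than $\alpha_n$. Moreover, $(1-t)\alpha_i+t\beta_i=1/n$, and $\beta-\alpha$ is a nonzero multiple of $v$. Put
\[
R(\uA)=J_{(\alpha_1,\dots,\alpha_{n-1})}(A_1,\dots,A_{n-1})\gm_tJ_\beta(\uA),\qquad Q=G\circ(R\sigma)_{\sigma\in H},
\]
where $G$ is the mean of $|H|$ matrices given by Theorem~\ref{t:main}, or the identity if $|H|=1$. Each variable has total weight $1/n$ in $R$, so $R$ has all the properties except P3, and $Q$ inherits them. Since $Q\tau=G\circ(R\sigma)_{\sigma\in H\tau}$, we have $H\subset\stab(Q)$.

For the reverse inclusion we may assume $m=2$, by padding. Consider
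\[
A_i(s)=\begin{bmatrix}e^{x_i}&s\eta_i\\s\eta_i&e^{-x_i}\end{bmatrix},\qquad x_i,\eta_i\in\R,\quad s\to0 .
\]
If $X,Y\in\spd{2}$ have determinant $1$, and $X^{-1}Y$ has distinct eigenvalues $e^{\pm l}$, then
\[
X\gm_\theta Y=\frac{\sinh((1-\theta)l)\,X+\sinh(\theta l)\,Y}{\sinh l}.
\]
For generic $x$, we apply this to each operation in $R$, neglecting terms of order $s^2$. Each operation has its own $l$, which is a nonzero linear form in $x$. We find that the off-diagonal entry of $R(\uA(s))$ is $s\sum_ik_i(x)\eta_i+O(s^2)$. The $k_i$ are meromorphic on $\C^n$, with poles only on the hyperplanes $l(x)\in\pi\ii\mathbb Z$.

The outermost operation has the form $l_0$ with coefficient vector $\beta-\alpha$. The last operation in $J_\beta$ has a form $l_1$ with coefficient vector proportional to $e_n-\beta$, where $e_n$ is the last unit vector. The remaining forms do not involve $x_n$. We check that $l_0$ is the only one of these forms which can be made proportional to $v$ by a permutation, and only by the identity.
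\begin{itemize}
\item A nontrivial permutation of $v$ is not proportional to $v$, since the $|v_i|$ are distinct.
\item For small $\kappa$, no permutation of $e_n-\beta$ is proportional to $v$: the ratio of its first two entries tends to $1$, while the ratios of entries of $v$ are fixed and different from $1$.
\item The remaining forms have a zero coefficient, and $v$ has none.
\end{itemize}
Hence, for $\sigma\neq e$, the coefficient of $s\eta_n$ in $R\sigma$ has no pole along the hyperplane $l_0=\pi\ii$. For $\sigma=e$ this coefficient is
\[
k_n=\frac{\sinh(tl_0)}{\sinh l_0}\cdot\frac{\sinh(\beta_nl_1)}{\sinh l_1},
\]
which does have such a pole, because $0<t<1$ and $l_1$ is not proportional to $l_0$.

At $s=0$ all the $R\sigma$ coincide. By P1' and P3, the derivative of $G$ at a scalar tuple is the arithmetic mean. So the coefficient of $s\eta_n$ in $Q\tau$ is the average of those of the $R\sigma$ with $\sigma\in H\tau$. It has a pole along $l_0=\pi\ii$ if and only if $\tau\in H$. Thus $Q\tau\neq Q$ for $\tau\notin H$.
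\end{proof}

\section{Computational issues}

\paragraph{Length of the formula}
The mean \eqref{defG} is in closed form in the same sense as $A\gm_tB$: matrix functions count as single operations. Unlike $A\gm_tB$, it requires square roots of large block matrices that are in general not similar to Hermitian ones, namely those in Lemma~\ref{l:formula}. The parameters $r$, $c$, $\ell$ and $\varepsilon$, and the curve $u(t)$, come from compactness arguments and from the Hilbert basis theorem, and we have not bounded them. Moreover, $\Psi_k$ is applied to $(n!)!$ matrices. The construction therefore settles whether a finite formula exists, but it does not compete with the iterative algorithms.

\section{Conclusions}

\paragraph{Research lines}
For any number of matrices of any given size, the ten ALM properties can be met by a finite elementary formula. The group-theoretical obstruction above four matrices restricts one way of assembling means, but it does not make limit processes necessary. Several questions are left open.
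\begin{itemize}
\item The size $m$ enters our proof twice, in the rounding \eqref{round} and in Lemma~\ref{l:words}. Is there, for arbitrary $n$, one elementary formula that is a geometric mean in all sizes?
\item Apart from rational powers, exponentials and logarithms enter Theorem~\ref{t:main} only through $\Psi_k$. Can they be replaced by radicals for every $n$? Can the non-Hermitian square roots be avoided?
\item How short can the formula be? In particular, can its length be polynomial in $n$ for fixed $m$?
\end{itemize}

\end{document}
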